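# Spectral pollution created by dimension detection: exact limits for thresholded Krylov protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncating the weight matrix of a subspace method at a threshold has been proposed as a way to prevent spurious eigenvalues. We determine how far it can do so when the matrix elements are exact and the trial vectors satisfy a Krylov relation with a self-adjoint coefficient matrix. This class contains Chebyshev–Krylov bases and filter diagonalization with a rectangular window.

For one starting vector and no truncation, a spectral gap contains at most one computed eigenvalue. We prove that after truncation the largest possible multiplicity of a computed eigenvalue in a gap of a bounded operator is exactly $\lceil \mu(1/\kappa)/(2\mu(\sqrt\rho))\rceil$. Here $\rho$ bounds the ratio of the first discarded weight to the last retained one, $\kappa>1$ compares the extent of the spectrum with the gap, and $\mu$ is the Grötzsch modulus. A bound of the same form holds for the number of computed eigenvalues in a compact part of the gap. Hence no fixed drop in the weights limits pollution for unbounded operators, even semibounded ones. We also construct noise-free instances of filter diagonalization with $M$ trial vectors that return $M/4-1$ eigenvalues, all of them spurious.

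## 1. Introduction

Subspace methods replace a self-adjoint operator by a matrix pencil $[A,B]$ built from trial vectors. The weight matrix $B$ is usually ill-conditioned, so its small eigenvalues are discarded before the pencil is solved.

Stroschein [1] interprets this step as *dimension detection*. He proves that a valid noise threshold never overestimates the dimension of the targeted spectral subspace. When the detected dimension is correct, his master theorem bounds the eigenvalue errors without reference to a spectral gap or to the norm of the operator. On this basis he attributes spurious eigenvalues to trial spaces of excessive dimension. He proposes to replace posterior filtering by truncation, at a noise threshold or at a significant drop in the spectrum of $B$, and names Krylov methods as an application.

The true dimension is unknown in practice. We therefore ask what can be guaranteed from the quantity that is observed, namely the drop.

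Earlier theory treats two extremes. Arbitrary Galerkin subspaces can pollute an entire gap, by mixing states from its two sides [2, 3]. An untruncated Krylov space puts at most one Ritz value in each gap, by a classical property of orthogonal polynomials [4]. Truncation itself has been analyzed by Epperly, Lin and Nakatsukasa [5] and in later work [6, 7], chiefly with regard to the lowest eigenvalue under noise. Posterior filtering is studied in [8]. We know of no earlier count of the eigenvalues that truncation puts into a gap.

This work gives such a count. For Krylov protocols with exact matrix elements, we find the exact maximal multiplicity of a spurious eigenvalue in terms of the drop and of intervals enclosing the spectrum. To remain as safe as the untruncated method, truncation needs a ratio of discarded to retained weights that tends to zero as the spectrum widens. Thus the independence of gap and norm achieved in [1] cannot be extended from the correct dimension to the detected one. In our extremal examples the untruncated method is exact, and every eigenvalue of the truncated method is spurious.

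Our main tool is Zolotarev's rational function, applied to a commutator of low rank. This idea is the basis of the singular value bounds of Beckermann and Townsend [9], and it was used in [10] to count prolate eigenvalues. Applied directly to our problem, those bounds lose a factor two. We remove it by using the skew-Hermitian structure of the commutator as well as its rank.

Section 2 fixes the setting, and Section 3 states the counting theorems. Section 4 treats filter diagonalization and the choice of the threshold. Section 5 lists what remains open. The proofs are in Appendix A.

## 2. Problem description and formalism

Let $H$ be self-adjoint on a Hilbert space $\mathscr H$, whose inner product is linear in the second argument. Let $V:\mathbb C^M\to\operatorname{dom}H$ collect the trial vectors, and put
$$A=V^\dagger HV,\qquad B=V^\dagger V .$$
In the notation of [1], we assume $\delta A=\delta B=0$. Since $M$ is fixed, we identify a protocol with its trial map.

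**Definition 2.1 (Krylov protocols).** We call $V$ a *Krylov protocol of block size $s$* if
$$HV=VJ+FG^\dagger \tag{2.1}$$
for some $J=J^\dagger\in\mathbb C^{M\times M}$, $F:\mathbb C^s\to\mathscr H$ and $G\in\mathbb C^{M\times s}$.

This is a Krylov decomposition [11] in which $J$ is self-adjoint and the basis need not be orthonormal. There are two standard examples with $s=1$.

- *Polynomial bases.* Take $v_k=p_k(H)\psi$, where $p_0,\dots,p_{M-1}$ are orthonormal for a fixed measure, such as normalized Chebyshev polynomials. Then (2.1) is their three-term recurrence.
- *Filter diagonalization with a rectangular window* [12, 13]. Let $M$ be even and choose units in which the frequency grid is $\mathcal Y=\{\pm\frac12,\pm\frac32,\dots,\pm\frac{M-1}2\}$. For $y\in\mathcal Y$ take
$$v_y=\frac{\cos \pi H}{H-y}\,\psi=\pm\frac12\int_{-\pi}^{\pi}e^{it(H-y)}\psi\,dt. \tag{2.2}$$
Then $Hv_y=yv_y+\cos(\pi H)\psi$. The signs do not affect any computed eigenvalue.

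Given a threshold $\epsilon>0$, Algorithm 1 of [1] lets $m$ be the number of eigenvalues $\lambda_1(B)\ge\dots\ge\lambda_M(B)$ that exceed $\epsilon$. It then solves $[A,B]$ on the span of the $m$ leading eigenvectors of $B$. We call the results the *computed eigenvalues*. Equivalently, put
$$W=VV^\dagger,\qquad P=\mathbf 1_{(\epsilon,\infty)}(W),\qquad P^\perp=1-P .$$
The computed eigenvalues are those of $PHP$ on $\operatorname{Ran}P$.

For $0<\rho<1$, we say that the truncation has *drop $\rho$* if $m\ge1$ and
$$\lambda_{m+1}(B)\le\rho\,\lambda_m(B),$$
with $\lambda_{M+1}(B):=0$. A small $\rho$ means a pronounced drop.

We describe the operator by numbers $E_-\le a<b\le E_+$ with
$$\operatorname{spec}H\subset[E_-,a]\cup[b,E_+]. \tag{2.3}$$
A computed eigenvalue in the gap $(a,b)$ is called *spurious*.

**Remark 2.2.** If only the kernel of $B$ is discarded, there are at most $s$ spurious eigenvalues. Indeed, $P^\perp HP$ then has rank at most $s$ by (2.1). Given more than $s$ spurious eigenvalues, some combination $x\neq0$ of their Ritz vectors would satisfy $P^\perp Hx=0$. This gives $\|(H-\frac{a+b}2)x\|<\frac{b-a}2\|x\|$, contrary to (2.3).

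## 3. Counting inequalities

Let $\mathsf K(r)$ be the complete elliptic integral of the first kind with modulus $r$. The Grötzsch modulus
$$\mu(r)=\frac\pi2\,\frac{\mathsf K(\sqrt{1-r^2})}{\mathsf K(r)}$$
decreases from $\infty$ to $0$ on $(0,1]$, and $\mu(r)=\log(4/r)+O(r^2)$ as $r\to0$.

**Theorem 3.1.** *Let $\lambda\in(a,b)$ and $0<\rho<1$. Assume that*
$$\kappa:=\sqrt{\frac{(\lambda-E_-)(E_+-\lambda)}{(\lambda-a)(b-\lambda)}}>1,
\qquad\text{and put}\qquad
d=\left\lceil\frac{\mu(1/\kappa)}{2\mu(\sqrt\rho)}\right\rceil .$$

1. *If $H$ satisfies (2.3) and a Krylov protocol of block size $s$ is truncated with drop $\rho$, then $\lambda$ has multiplicity at most $sd$ as a computed eigenvalue.*
2. *For every $s$ and $\epsilon$, some such operator and protocol attain this bound. They satisfy $\dim\mathscr H=M=2sd$, $\operatorname{Ran}V=\mathscr H$ and $m=sd$, so that every computed eigenvalue equals $\lambda$.*

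For large $\kappa$, the quotient that defines $d$ behaves like
$$\frac{\log4\kappa}{\log(16/\rho)}\quad\text{as }\rho\to0,
\qquad\qquad
\frac{\log4\kappa}{\pi^2}\,\log\frac{16}{1-\rho}\quad\text{as }\rho\to1 .$$
The theorem also says precisely which drops are significant.

**Corollary 3.2.** *Let $s=1$.*

1. *In the setting of Theorem 3.1, drop $\rho$ excludes a multiple spurious eigenvalue at $\lambda$ if and only if $\rho\le4\kappa/(1+\kappa)^2$.*
2. *For every $0<\rho<1$ there is a semibounded operator with no spectrum in $(-1,1)$ for which Krylov protocols truncated with drop $\rho$ return the eigenvalue $0$ with arbitrarily high multiplicity.*

Part 1 follows from Landen's identity $\mu(r)=2\mu(2\sqrt r/(1+r))$. For part 2, fix $E_-=a=-1$, $b=1$ and $\lambda=0$. Let $E_+\to\infty$ and take the direct sum of the examples in Theorem 3.1.

The next theorem counts spurious eigenvalues that need not coincide.

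**Theorem 3.3.** *Let $H$ satisfy (2.3), and put $\Omega=(E_+-E_-)/(b-a)$. For $0\le\delta<1$, let $I_\delta$ be the closed interval with the same midpoint as $(a,b)$ and $\delta$ times its length. If a Krylov protocol of block size $s$ is truncated with drop $\rho$, the number of computed eigenvalues in $I_\delta$ is at most*
$$s\left\lceil\frac{\mu\big(\frac{1-\delta}{2\Omega}\big)}{2\mu(\sqrt\rho)}\right\rceil
\le s\left\lceil\frac1{\pi^2}\log\frac{8\Omega}{1-\delta}\,\log\frac{16}{1-\rho}\right\rceil. \tag{3.1}$$

If the two intervals in (2.3) have equal length, then $\kappa=\Omega$ at the midpoint of the gap. Theorem 3.1 then shows that the first bound is optimal up to the factor $(1-\delta)/2$ in the argument of $\mu$.

**Remark 3.4.** These results do not contradict the theorems of [1]. In the examples of Theorem 3.1, take the target subspace to be $\mathcal E=\mathscr H$. The error measure and the noise weight vanish, so every threshold is a valid noise bound. The detected dimension is $\frac12\dim\mathcal E$, which [1] permits but its master theorem does not cover. The examples show that the hypothesis $m=\dim\mathcal E$ cannot be replaced by an observed drop. They also show that reducing the dimension can be the sole cause of pollution.

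## 4. Filter diagonalization and the choice of threshold

In Theorem 3.1 the coefficient matrix $J$ is adapted to the example. The phenomenon also occurs for the fixed protocol (2.2), where only $H$ and $\psi$ can be chosen.

**Theorem 4.1.** *Consider the protocol (2.2) with any threshold $\epsilon>0$.*

1. *Let $M\ge8$ be divisible by $4$. There are $H$ and $\psi$ with $\operatorname{spec}|H|\subset[M/4,M/2]$ and $\operatorname{Ran}V=\mathscr H$ such that $m=M/4-1$ and all computed eigenvalues equal $0$.*
2. *Let $0<\rho\le\frac12$, let $g\ge1$ be an integer, and assume that*
$$d:=\left\lfloor\frac{\log(M/g^{3/2})}{\log(26/\rho)}\right\rfloor\ge1 .$$
*There are $H$ and $\psi$ with $\operatorname{spec}|H|\subset[g,M/2]$ such that the truncation has drop $\rho$ and $0$ is a computed eigenvalue of multiplicity at least $d$.*

In part 1 the gap covers half of the analyzed band, and the threshold falls within a cluster of weights. In part 2 the drop can be arbitrarily pronounced, and the gap can be arbitrarily wide compared with the grid spacing. Theorem 3.1 bounds the multiplicity there by $\lceil\log(2M/g)/(2\mu(\sqrt\rho))\rceil$. For fixed $g$, the ratio of the two bounds tends to one as first $M\to\infty$ and then $\rho\to0$.

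Part 1 suggests moving the threshold away from clusters. Doing so reduces the worst case from order $M$ to order $\log M$, but no further.

**Theorem 4.2.** *Let $\epsilon>0$ and $0<\delta<1$.*

1. *Let $H$ satisfy (2.3), and let $V$ be a Krylov protocol of block size $s$. Some threshold in $[\epsilon,2\epsilon]$, determined by $B$ alone, leaves at most*
$$s\left\lceil\frac1{\pi^2}\log\frac{8\Omega}{1-\delta}\,\log\big(32(M+1)\big)\right\rceil$$
*computed eigenvalues in $I_\delta$.*
2. *There is $c_\delta>0$ with the following property. For all large even $M$, there are an operator with spectrum $\{-1,1\}$ and a Krylov protocol of block size one for which every threshold in $[\epsilon,2\epsilon]$ leaves at least $c_\delta\log M$ computed eigenvalues in $[-\delta,\delta]$.*

## 5. Conclusion and outlook

For Krylov protocols, truncation improves the conditioning of the pencil but gives up the bound of one Ritz value per gap. Theorem 3.1 measures the loss exactly for multiplicities, and Theorem 3.3 controls it on intervals. The loss grows without bound with the extent of the spectrum. Unless the dimension is known from other information, dimension detection therefore cannot replace a posterior test.

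Three questions remain open here.

- Our upper bounds assume exact matrix elements. We have not determined how they change under noise.
- Prolate filters are not covered by our arguments, which rely on (2.1) with small block size.
- We know the exact maximum for the multiplicity at a point, but not for the count in an interval.

## Appendix A. Derivations

### A.1. Preliminaries

We use the following standard relations [14, Chapter 5]:
$$\mu(r)\le\log\frac4r,\qquad \mu(r)\,\mu\big(\sqrt{1-r^2}\big)=\frac{\pi^2}4,\qquad \mu(r)\,\mu\Big(\frac{1-r}{1+r}\Big)=\frac{\pi^2}2. \tag{A.1}$$
The first two give the second inequality in (3.1). The next lemma is classical; see [15] and [9, Section 3].

**Lemma A.1 (Zolotarev).** *For $0<\ell<1$ and an integer $k\ge0$, define $Z_k(\ell)\in(0,1]$ by $\mu(Z_k(\ell))=k\pi^2/\mu(\ell)$. There is a monic polynomial $p$ of degree $k$, with simple zeros in $(\ell,1)$, such that*
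$$|p(t)|\le\sqrt{Z_k(\ell)}\;|p(-t)|\qquad(\ell\le t\le1).$$
*Equality holds at $k+1$ points of $[\ell,1]$ that are separated by the zeros of $p$.*

For $k\ge1$, $Z_k(\ell)$ is continuous and strictly decreasing in $\ell$. With $\ell_\rho=(1-\sqrt\rho)/(1+\sqrt\rho)$, the last identity in (A.1) gives
$$\mu(Z_k(\ell_\rho))=2k\,\mu(\sqrt\rho). \tag{A.2}$$

From now on $H$ is bounded. We call a bounded self-adjoint operator $T$ *$s$-coupled* if
$$[H,T]=F_1F_2^\dagger-F_2F_1^\dagger\qquad\text{for some }F_1,F_2:\mathbb C^s\to\mathscr H .$$
For real $z\notin\operatorname{spec}T$ and $R_z=(T-z)^{-1}$ we then have
$$[R_z,H]=R_z\big(F_1F_2^\dagger-F_2F_1^\dagger\big)R_z. \tag{A.3}$$
Thus every real Möbius function of $T$ with its pole outside $\operatorname{spec}T$ is again $s$-coupled.

**Lemma A.2.** *If $V$ is a Krylov protocol of block size $s$, then $W=VV^\dagger$ is $s$-coupled. Conversely, if $\mathscr H=\mathbb C^M$ and $W>0$ is $s$-coupled, then $V=W^{1/2}$ is such a protocol.*

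*Proof.* By (2.1), $HW=VJV^\dagger+F(VG)^\dagger$. Subtracting the adjoint proves the first claim.

For the converse, $HW-F_1F_2^\dagger$ is self-adjoint. Hence (2.1) holds with $F=F_1$, $G=W^{-1/2}F_2$ and $J=W^{-1/2}(HW-F_1F_2^\dagger)W^{-1/2}$. ∎

**Lemma A.3.** *Let a Krylov protocol of block size $s$ be truncated with drop $\rho$. Let $0<\theta<1$ and $k=\lceil\mu(\theta)/(2\mu(\sqrt\rho))\rceil$. Then there are an $s$-coupled operator $T$ that commutes with $P$, and a real rational function $r$ of degree $k$, such that*
$$\|r(T)^{-1}P\|\le1,\qquad\|r(T)P^\perp\|<\theta .$$
*The function $r$ has $k$ simple real zeros and $k$ simple real poles, none of them in $\operatorname{spec}T$.*

*Proof.* Write $\lambda_j=\lambda_j(B)$. The spectrum of $W$ is a finite subset of $[0,\rho\lambda_m]\cup[\lambda_m,\lambda_1]$. Fix $0<\eta<1/\lambda_1$. A positive multiple $W'$ of $W(1-\eta W)^{-1}$ has spectrum in $[0,\sqrt{\rho'}]\cup[1/\sqrt{\rho'},\infty)$, where
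$$\rho'=\rho\,\frac{1-\eta\lambda_m}{1-\eta\rho\lambda_m}<\rho .$$
Put $T=(W'-1)(W'+1)^{-1}$ and $\ell=\ell_{\rho'}>\ell_\rho$. Then $T$ is $s$-coupled. Its spectrum lies in $[\ell,1]$ on $\operatorname{Ran}P$ and in $[-1,-\ell]$ on $\operatorname{Ran}P^\perp$.

By (A.2), $Z:=Z_k(\ell)<Z_k(\ell_\rho)\le\theta$. By Lemma A.1, the function $\sqrt Z\,p(-t)/p(t)$ has modulus at least $1$ on $[\ell,1]$ and at most $Z$ on $[-1,-\ell]$. Multiply it by a constant in $(1,\theta/Z)$. Then move its zeros and poles slightly so that they avoid the finite set $\operatorname{spec}T$. ∎

The extremal examples use a Cauchy matrix with the smallest possible condition number. The link between such condition numbers and Zolotarev's problem is known [9, 16]. We include a proof of the form that we need.

**Lemma A.4.** *For $d\ge1$ and $0<\ell<1$ there are $t_1<\dots<t_d$ in $[\ell,1]$ and $c_1,\dots,c_d>0$ such that the positive definite matrix $C_{ij}=c_ic_j/(t_i+t_j)$ has condition number $1/Z_{d-1}(\ell)$.*

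*Proof.* Take $p$ and the $d$ points of equality from Lemma A.1 with $k=d-1$, and write $Z=Z_{d-1}(\ell)$. Put
$$\omega(t)=\prod_i(t-t_i),\qquad\gamma_i=\frac{|\omega(-t_i)|}{\omega'(t_i)},\qquad c_i=|\gamma_i|^{1/2}.$$
By Cauchy's formula, the inverse of $(1/(t_i+t_j))$ is $(\gamma_i\gamma_j/(t_i+t_j))$. Thus $C^{-1}=\Sigma C\Sigma$ with $\Sigma=\operatorname{diag}(\operatorname{sgn}\gamma_i)$, and the condition number of $C$ is $\|C\|^2$.

Let $\xi_j=c_j|p(-t_j)/\omega(-t_j)|>0$. The numbers $p(t_j)$ and $\omega'(t_j)$ have the same sign, and $|p(-t_j)|=Z^{-1/2}|p(t_j)|$. The partial fraction expansion of $p/\omega$ at $-t_i$ therefore gives
$$(C\xi)_i=\frac{c_i}{\sqrt Z}\sum_j\frac{p(t_j)}{\omega'(t_j)(t_i+t_j)}=\frac{\xi_i}{\sqrt Z}.$$
By Perron's theorem, $\|C\|=Z^{-1/2}$. ∎

### A.2. Derivation of the upper bounds

*Proof of Theorem 3.1, part 1.* Shift $H$ so that $\lambda=0$. Put $\alpha=\sqrt{-ab}$ and $\beta=\sqrt{-E_-E_+}$, so that $\kappa=\beta/\alpha$. The inequalities $(H-a)(H-b)\ge0$ and $(H-E_-)(H-E_+)\le0$ give the Temple-type bounds
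$$\alpha\|x\|\le\|Hx\|\le\beta\|x\|\qquad\text{whenever }(x,Hx)=0. \tag{A.4}$$

Let $\mathcal S=\{x\in\operatorname{Ran}P:PHx=0\}$, and suppose that $\dim\mathcal S>sd$. Apply Lemma A.3 with $\theta=1/\kappa$, so that $k=d$. The function $w=1/r$ is a constant plus a combination of $d$ terms $(t-z)^{-1}$ with real $z$.

Fix one of these poles $z$. Since $R_z$ preserves $\operatorname{Ran}P$, all $x,x'\in\mathcal S$ satisfy
$$(x',[R_z,H]x)=(R_zx',Hx)-(Hx',R_zx)=0 .$$
Define $L_z:\mathcal S\to\mathbb C^s\oplus\mathbb C^s$ by $L_zx=F_1^\dagger R_zx\oplus F_2^\dagger R_zx$. By (A.3), the nondegenerate form
$$(u_1'\oplus u_2',\,u_1\oplus u_2)\mapsto(u_1',u_2)-(u_2',u_1)$$
vanishes on the range of $L_z$. A subspace with this property has at most half the dimension of the whole space. Hence $\operatorname{rank}L_z\le s$.

Since $\dim\mathcal S>sd$, some nonzero $x\in\mathcal S$ has $L_zx=0$ at all $d$ poles. By (A.3), the vector $\hat x=w(T)x$ satisfies $H\hat x=w(T)Hx$. Therefore $\hat x\in\operatorname{Ran}P$ and $H\hat x\in\operatorname{Ran}P^\perp$, so (A.4) applies to both $x$ and $\hat x$. Lemma A.3 now gives
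$$\|H\hat x\|>\kappa\|Hx\|\ge\beta\|x\|\ge\beta\|\hat x\| ,$$
which contradicts (A.4). ∎

*Proof of Theorem 3.3.* Shift and scale $H$ so that $(a,b)=(-1,1)$. Then $\|H-E_0\|\le\Omega$ for $E_0=(E_-+E_+)/2$. Take $k$, $T$ and $r$ from Lemma A.3 with $\theta=(1-\delta)/(2\Omega)$, and consider the Hermitian form
$$\Phi(v)=\operatorname{Im}\,(r(T)v,Hv)=\frac1{2i}\big(v,[r(T),H]v\big).$$
By (A.3), $\Phi(v)=0$ whenever $F_2^\dagger R_zv=0$ at all $k$ poles $z$ of $r$. These are at most $sk$ linear conditions. Hence a subspace on which $\Phi$ is positive definite has dimension at most $sk$.

Let $\mathcal S$ be the span of the Ritz vectors with computed eigenvalues in $[-\delta,\delta]$. For $x\in\mathcal S$ we have $\|PHx\|\le\delta\|x\|$ and $\|Hx\|\ge\|x\|$. Thus $\|P^\perp Hx\|\ge\sqrt{1-\delta^2}\,\|x\|$. The polar decomposition of $P^\perp H|_{\mathcal S}$ yields an isometry $Y:\mathcal S\to\operatorname{Ran}P^\perp$ with
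$$(P^\perp Hx,Yx)\ge\sqrt{1-\delta^2}\,\|x\|^2 .$$

Put $\tau=\sqrt{(1+\delta)/(1-\delta)}$, and define an injective linear map on $\mathcal S$ by
$$v=r(T)^{-1}x+i\tau Yx .$$
Let $\|x\|=1$. Then $\|v\|\le\sqrt{1+\tau^2}$ and $r(T)v=x+u$, where $u=i\tau r(T)Yx$ has norm less than $\tau\theta$. The contribution of $x$ to $\Phi(v)$ is
$$\operatorname{Im}(x,Hv)=\operatorname{Im}\big(PHx,r(T)^{-1}x\big)+\tau(P^\perp Hx,Yx)\ge-\delta+\tau\sqrt{1-\delta^2}=1 .$$
The number $(u,v)=\tau^2(r(T)Yx,Yx)$ is real. Hence the contribution of $u$ satisfies
$$|\operatorname{Im}(u,Hv)|=|\operatorname{Im}(u,(H-E_0)v)|<\theta\,\Omega\,\tau\sqrt{1+\tau^2}\le\frac{2\theta\Omega}{1-\delta}=1 .$$
Thus $\Phi(v)>0$, and $\dim\mathcal S\le sk$. ∎

### A.3. The extremal example

*Proof of Theorem 3.1, part 2.* Direct sums reduce the claim to $s=1$, and rescaling $V$ reduces it to $\epsilon=1$. Normalize $\lambda=0$ and define $\alpha,\beta$ as before.

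We have $2(d-1)\mu(\sqrt\rho)<\mu(1/\kappa)$, so $Z_{d-1}(\ell_\rho)>1/\kappa$ by (A.2). Choose $\ell\in(\ell_\rho,1)$ with $Z_{d-1}(\ell)\ge1/\kappa$. After a rescaling, the matrix $C$ of Lemma A.4 has its spectrum in $[\alpha,\beta]$. With $D=\operatorname{diag}(t_i)$ it satisfies $DC+CD=cc^\dagger$.

Let $h(t)=h_0+h_1t$ be the affine function with $h(\alpha^2)=a+b$ and $h(\beta^2)=E_-+E_+$. On $\mathbb C^{2d}$ define
$$H=\begin{pmatrix}0&C\\C&h(C^2)\end{pmatrix},\qquad T=\begin{pmatrix}D&0\\0&-D\end{pmatrix}.$$

We first check (2.3). Let $\sigma$ be an eigenvalue of $C$, and write $\sigma^2=(1-\nu)\alpha^2+\nu\beta^2$ with $0\le\nu\le1$. The two corresponding eigenvalues of $H$ are the zeros of
$$z^2-h(\sigma^2)z-\sigma^2=(1-\nu)(z-a)(z-b)+\nu(z-E_-)(z-E_+).$$
This polynomial is negative on $(a,b)$ and positive outside $[E_-,E_+]$, as required.

Next, the identity $DC^2-C^2D=cc^\dagger C-Ccc^\dagger$ gives
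$$[H,T]=F_1F_2^\dagger-F_2F_1^\dagger,\qquad F_1=\begin{pmatrix}0\\c\end{pmatrix},\quad F_2=\begin{pmatrix}c\\h_1Cc\end{pmatrix}.$$
Put $T_1=(\ell_\rho/\ell)T$ and $W=(1+T_1)(1-T_1)^{-1}$. Then $W$ is positive definite and $1$-coupled. By Lemma A.2, $V=W^{1/2}$ is an invertible Krylov protocol with $B=W$.

The first diagonal block of $W$ is at least $\rho^{-1/2}$, and the second is at most $\rho^{1/2}$. Truncation at $1$ therefore has drop $\rho$ and retains exactly the first block. On that block $PHP=0$. ∎

### A.4. Examples for filter diagonalization

In both parts of Theorem 4.1, $H$ is diagonal with simple eigenvalues in pairs $\pm x$, and $\psi$ has equal real entries at $x$ and $-x$. We write $f=\cos(\pi H)\psi$.

*Proof of Theorem 4.1, part 1.* The odd function $\phi(x)=\sum_{y\in\mathcal Y}(y-x)^{-1}$ increases from $-\infty$ to $\infty$ between consecutive grid points. There are $M/4$ grid points in $(M/4,M/2)$. In each of the $M/4-1$ intervals between them, choose $x_i$ with $\phi(x_i)=1$.

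Let $H$ have the eigenvalues $\pm x_i$. Since $\cos\pi x_i\ne0$, we can choose $\psi$ so that $f$ has the entries $f_i=\sqrt{\epsilon/\phi'(x_i)}$ at $\pm x_i$.

The entry of $W$ belonging to eigenvalues $x$ and $x'$ is
$$f_xf_{x'}\sum_{y\in\mathcal Y}\frac1{(y-x)(y-x')}=f_xf_{x'}\,\frac{\phi(x)-\phi(x')}{x-x'},$$
with the derivative on the diagonal. Listing the positive eigenvalues first, we obtain
$$W=\begin{pmatrix}\epsilon&C\\C&\epsilon\end{pmatrix},\qquad C_{ij}=\frac{2f_if_j}{x_i+x_j}.$$
The Cauchy matrix $C$ is positive definite. Hence $\operatorname{Ran}P$ consists of the vectors $\xi\oplus\xi$, and $PHP=0$. Finally, $V$ is a row-scaled Cauchy matrix with more columns than rows, so it is surjective. ∎

*Proof of Theorem 4.1, part 2.* Let $q$ be the least integer with $q\ge24/\rho$ and $q\equiv3\pmod4$. Then $48\le q\le26/\rho$, and $q$ is not a square. Choose $y_1\in\mathbb Z+\frac12$ with $2g^{3/2}\le y_1\le3g^{3/2}$, and put
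$$y_j=q^{j-1}y_1,\qquad x_j=\sqrt q\,y_j\qquad(1\le j\le d).$$
Since $q^d\le M/g^{3/2}$, we have $x_d\le3M/\sqrt q<M/2$. The $y_j$ are grid points, and the $x_j$ are irrational.

Let $\mathcal Y_0$ consist of $y_1,\dots,y_d$ and the $g$ positive grid points below $g$. Let $\mathcal Y_1$ be the set of all other positive grid points. We give $H$ the eigenvalues $\pm x_i$, and $\pm y$ for $y\in\mathcal Y_1$. Choose $\psi$ so that $f$ equals $x_i/2$ at $\pm x_i$, and so that $\psi$ equals a large parameter $t$ at each $\pm y$.

The vectors $(v_y-v_{-y})/\sqrt2$, $y>0$, are even under the reflection $x\mapsto-x$. The vectors $(v_y+v_{-y})/\sqrt2$ are odd. In these coordinates $B=B^{\mathrm e}\oplus B^{\mathrm o}$, and the diagonal blocks of $A$ vanish. If $m_{\mathrm e}$ even and $m_{\mathrm o}$ odd directions are retained, then $0$ is a computed eigenvalue of multiplicity at least $m_{\mathrm o}-m_{\mathrm e}$.

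A direct calculation gives $B^\bullet=(X^\bullet)^\dagger X^\bullet+\pi^2t^2\Pi$ for both parities. Here $\Pi$ is the coordinate projection onto $\mathcal Y_1$, and
$$X^{\mathrm e}_{iy}=\frac{x_iy}{x_i^2-y^2},\qquad X^{\mathrm o}_{iy}=\frac{x_i^2}{x_i^2-y^2}.$$
As $t\to\infty$, exactly $|\mathcal Y_1|$ eigenvalues of each block tend to infinity. The others converge to the eigenvalues of the Gram matrix of the columns of $X^\bullet$ indexed by $\mathcal Y_0$.

On the columns $y_1,\dots,y_d$, both matrices are Toeplitz. With $k=2(i-j)+1$,
$$|X^{\mathrm e}_{iy_j}|=\frac{q^{-|k|/2}}{1-q^{-|k|}},\qquad
\big|X^{\mathrm o}_{iy_j}-\mathbf 1_{i\ge j}\big|=\frac{q^{-|k|}}{1-q^{-|k|}}.$$

*Even block.* Summing over the diagonals bounds the norm of the Toeplitz part by $2q^{-1/2}(1-1/q)^{-2}\le2.1/\sqrt q$. Because $x_1^2\ge4qg^3$, the columns $y<g$ have squared Frobenius norm at most
$$\frac{g^3}{x_1^2}\,(1-q^{-2})^{-1}\Big(1-\frac1{4q}\Big)^{-2}\le\frac{0.26}q .$$
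All finite limiting eigenvalues of $B^{\mathrm e}$ are therefore at most $4.67/q$.

*Odd block.* The matrix $(\mathbf 1_{i\ge j})$ has a bidiagonal inverse of norm at most $2$. The Toeplitz part differs from it by at most $2q^{-1}(1-1/q)^{-1}(1-q^{-2})^{-1}<0.05$ in norm. Its smallest singular value thus exceeds $0.45$. Since $X^{\mathrm o}$ has only $d$ rows, $d$ of the finite limiting eigenvalues of $B^{\mathrm o}$ exceed $0.2$ and the rest vanish.

We have $(4.67/q)/0.2<24/q\le\rho$. For large $t$, a threshold between the two groups therefore gives drop $\rho$ and $m_{\mathrm o}-m_{\mathrm e}=d$. Rescaling $\psi$ moves this threshold to $\epsilon$. ∎

### A.5. Moving the threshold

*Proof of Theorem 4.2, part 1.* The $M$ eigenvalues of $B$ leave free some interval $(t,t')\subset[\epsilon,2\epsilon]$ with
$$\frac t{t'}\le2^{-1/(M+1)}\le1-\frac1{2(M+1)} .$$
Truncate at $t$. If $m=0$ there is nothing to prove. Otherwise apply (3.1) with $\rho=t/t'$. ∎

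For part 2 we use Widom's theorem on the Hilbert matrix [17, 18]. It states that, for $0<t<1$, the matrix $\big(\pi^{-1}(j+k+1)^{-1}\big)_{0\le j,k<L}$ has $(\pi^{-2}\operatorname{arsech}t+o(1))\log L$ eigenvalues above $t$ as $L\to\infty$.

*Proof of Theorem 4.2, part 2.* By scaling, assume $\epsilon=4/3$. On $\mathbb C^M$ put $\vartheta_j=\pi(j-\frac12)/M$ and $W=\operatorname{diag}(2+\cos\vartheta_j)$. The vectors $(\cos n\vartheta_j)_j$, $0\le n<M$, form an orthogonal basis in which $W$ is tridiagonal. Let $H$ equal $1$ on those with $n<M/2$ and $-1$ on the others.

After normalization of this basis, $[H,W]$ has only two nonzero entries. Thus $W$ is $1$-coupled, and $V=W^{1/2}$ is a Krylov protocol by Lemma A.2.

For large $M$, any threshold in $[4/3,8/3]$ retains the coordinates $j\le m$ for some $m\in[M/4,3M/4]$. For $j\neq k$,
$$H_{jk}=\frac{\mathcal D(\vartheta_j-\vartheta_k)+\mathcal D(\vartheta_j+\vartheta_k)}M,\qquad
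\mathcal D(\vartheta)=\sin\frac{M\vartheta}2\cot\frac\vartheta2-\cos\frac{M\vartheta}2 .$$
Hence, uniformly for distinct $j,k\in[M/5,4M/5]$,
$$H_{jk}=\frac{2\sin(\pi(j-k)/2)}{\pi(j-k)}+O(1/M).$$

Let $L=\lfloor\sqrt M\rfloor$. Take the submatrix of $P^\perp HP$ with rows $m+1+2j$ and columns $m-2k$, where $0\le j,k<L$. Up to signs of rows and columns, and an error of norm $O(M^{-1/2})$, it has the entries
$$\frac1{\pi(j+k+\frac12)}=\frac1\pi\int_0^1u^{j+k-1/2}\,du .$$
The integral shows that this matrix dominates the Hilbert matrix above as a quadratic form.

Apply Widom's theorem with a fixed $t\in(\sqrt{1-\delta^2},1)$. For large $M$, it follows that $P^\perp HP$ has at least $c_\delta\log M$ singular values above $\sqrt{1-\delta^2}$. Since $H^2=1$,
$$(PHP)^2=P-(P^\perp HP)^\dagger(P^\perp HP).$$
Each of these singular values therefore gives a computed eigenvalue in $[-\delta,\delta]$. ∎
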